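\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Ts}{\mathcal{T}_h^\star}
\newcommand{\oml}{\Omega^\ell}
\newcommand{\omm}{\Omega^m}
\newcommand{\hW}{\widehat W_h}
\newcommand{\tW}{\widetilde W_h}
\newcommand{\WE}{\mathring W_h^E}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\tS}{\widetilde{\mathcal S}}
\newcommand{\ED}{\mathcal E_D}
\newcommand{\Bop}{\mathcal B}
\newcommand{\kB}{\kappa_{\mathrm{BDDC}}}
\newcommand{\kF}{\kappa_{\mathrm{FETI}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

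\begin{document}

\title[BDDC and FETI-DP on simple polygonal subdomains]{BDDC and FETI-DP for virtual elements on arbitrary simple polygonal subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze BDDC and FETI-DP with vertex constraints for planar diffusion problems discretized by virtual elements of order $k$, on subdomains that are simple polygons of any shape. We assume that the mesh has a shape regular subtriangulation, that the discrete form is stable, and that the coefficient is constant on each subdomain. With deluxe scaling the condition numbers are at most $C(1+\log k+q)^2$. Here $q$ is the largest quasihyperbolic distance, measured inside a subdomain down to the mesh scale, between the two ends of one of its interface edges, and $C$ depends only on the shape regularity and stability constants. A matching lower bound holds, for suitable coefficients, for every edge along which an interior subdomain meets a neighbor that it touches nowhere else.
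\end{abstract}

\maketitle

\section{Introduction}

Polygonal meshes are attractive because they can follow complicated geometries, and the virtual element method (VEM) \cite{basicVEM} provides conforming discretizations of any order on them. When such a mesh is split for a parallel computation, however, the subdomains are just unions of elements, and there is little control on their shape. One would then like to know which features of the shape affect the convergence of Balancing Domain Decomposition by Constraints (BDDC) \cite{Dohrmann} and of the dual-primal Finite Element Tearing and Interconnecting method (FETI-DP) \cite{Farhat}.

For the VEM in the plane, Bertoluzza, Pennacchio and Prada \cite{BPP} bounded the condition number of both methods by a multiple of $(1+\log(Hk^2/h))^2$, with $H$ the size of the subdomains, $h$ that of the elements and $k$ the order. They use the $\rho$-scaling, a quasi-uniform mesh, and a quasi-uniform conforming decomposition into regular polygons, and they leave more general tessellations for later study. Subsequent work includes the three-dimensional case \cite{BPP3}, experiments on general meshes \cite{Prada}, and coarse spaces enriched by local eigenvectors \cite{KLW}. For linear finite elements the squared logarithm is sharp on a model problem \cite{Brenner}. Klawonn, Rheinbach and Widlund \cite{KRW}, whose work is the closest to ours, proved the same upper bound for subdomains satisfying the conditions of John and Jones. These classes also underlie \cite{DKW,Calvo}, and the edge lemma of \cite{KRW} was recently extended to high order finite elements on John domains \cite{BKLW}. The constants in these a priori estimates depend on the John or Jones parameters, which a single thin protrusion can make degenerate.

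In this paper the subdomains are only required to be simple polygons. Given an interface edge $E$ of a subdomain $\oml$, we move its endpoints into $\oml$ by a fixed fraction of the local mesh size, and we set
\[
R_E^\ell = 1+\log k+\inf\int\frac{|d\zeta|}{\dist(\zeta,\partial\oml)},
\]
the infimum being over the curves in $\oml$ joining the two points so obtained. Assuming a shape regular subtriangulation of the mesh, a stable discrete form and a coefficient which is constant on each subdomain, we prove that with vertex constraints and deluxe scaling \cite{DW} both condition numbers are at most
\[
C\max_{\ell,E}\,(R_E^\ell)^2,
\]
see Theorem \ref{thm:upper}. The constant depends only on the smallest angle of the subtriangulation and on the stability constants. In particular it does not depend on the shape or size of the subdomains, on the number of their neighbors, or on the grading of the mesh. The estimate is sharp for each individual geometry in the following sense. If $\oml$ does not touch $\partial\Omega$ and $\overline E$ is its whole intersection with a neighbor, there are coefficients for which both condition numbers are at least $c(R_E^\ell)^2$, and for BDDC this remains true with any other edge scaling (Theorem \ref{thm:lower}).

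It follows that, with deluxe scaling, the bound $(1+\log(Hk^2/h))^2$ holds as soon as the cross points can be reached from a center of each subdomain through twisted cones, whatever the rest of the boundary looks like. For the $\rho$-scaling our estimate has an additional extension constant. It is bounded on quasidisks, so that the result of \cite{BPP} is a special case (Corollary \ref{cor:log}), and an example shows that it cannot be dropped. We do not treat subdomains with holes.

The analysis of \cite{KRW} combines a cut-off function, built along curves joining the ends of an edge, with a discrete Sobolev inequality on the subdomain. That inequality does not hold uniformly in our setting. We show instead that the discrete and continuous harmonic extensions have equivalent energies on every simple polygon, and we then map the subdomain conformally onto a strip. There the discrete functions essentially live on an interval of length about $R_E^\ell$, and a one-dimensional Poincar\'e inequality suffices. The tools from function theory (harmonic measure, Koebe's theorem, the length--area method) are classical, see \cite{GM}.

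Section \ref{sec:vem} recalls the discretization. The preconditioners are defined in Section \ref{sec:dd} and analyzed in Section \ref{sec:analysis}. Section \ref{sec:real} comments on their implementation, and Section \ref{sec:ex} contains examples.

\section{The virtual element discretization}\label{sec:vem}

We write $|v|_{1,G}^2=\int_G|\nabla v|^2$, and we identify $\mathbb R^2$ with $\mathbb C$. Let $\Omega$ be a bounded connected Lipschitz polygon. The model problem is
\[
-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
with $f\in L^2(\Omega)$ and $\rho$ positive and piecewise constant. Let $\Th$ be a tessellation of $\Omega$ into simple polygons $K$.

\begin{assumption}\label{ass:mesh}
There is a conforming triangulation $\Ts$ of $\Omega$, with all angles at least $\gamma_0>0$, such that each $K\in\Th$ is a union of triangles and each edge of $\Th$ is an edge of $\Ts$.
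\end{assumption}

The meshes of \cite{BPP} have elements that are uniformly star-shaped with respect to a ball and have well separated vertices. They satisfy Assumption \ref{ass:mesh}, as one sees by joining the vertices to the center of the ball. We do not require quasi-uniformity.

For $k\ge1$, with $\mathbb P_{-1}=\{0\}$, the discrete spaces are
\begin{gather*}
V^{K,k}=\{v\in H^1(K):\ v|_{\partial K}\in C^0(\partial K),\ v|_e\in\mathbb P_k\text{ for all edges }e,\ \Delta v\in\mathbb P_{k-2}\},\\
V_h=\{v\in H^1_0(\Omega):\ v|_K\in V^{K,k}\text{ for all }K\in\Th\}.
\end{gather*}
The method replaces $a^K(u,v)=\int_K\rho\nabla u\cdot\nabla v$ by a computable symmetric form $a_h^K$, the sum of a polynomial part and a stabilization \cite{basicVEM}. One then looks for $u_h\in V_h$ with $\sum_Ka_h^K(u_h,v)=f_h(v)$ for all $v\in V_h$, where $f_h$ approximates the load. We only use the usual stability property.

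\begin{assumption}\label{ass:stab}
There are $c_0,c_1>0$ such that $c_0a^K(v,v)\le a_h^K(v,v)\le c_1a^K(v,v)$ for all $K\in\Th$ and $v\in V^{K,k}$.
\end{assumption}

The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide constants that depend only on $\gamma_0$, $c_0$ and $c_1$.

\begin{remark}
For the common stabilizations $c_0$ and $c_1$ depend on $k$. As in \cite{BPP}, our estimates are uniform in $k$ to the extent that these two constants are.
\end{remark}

\section{Domain decomposition with general subdomains}\label{sec:dd}

We split $\Omega$ into disjoint subdomains $\oml$, each a union of elements.

\begin{assumption}\label{ass:sub}
Each $\oml$ is a simple polygon, that is, $\partial\oml$ is a Jordan curve, and $\rho$ equals a constant $\rho_\ell$ on $\oml$.
\end{assumption}

Assumptions \ref{ass:mesh}, \ref{ass:stab} and \ref{ass:sub} are in force from now on. Let $\Gamma=\bigcup_\ell\partial\oml\setminus\partial\Omega$. The \emph{cross points} are the points of $\overline\Gamma$ lying on $\partial\Omega$ or on the boundary of at least three subdomains. Removing them splits $\Gamma$ into \emph{macro edges}. Each macro edge $E$ is an open polygonal arc shared by exactly two subdomains, which we always call $\oml$ and $\omm$. Its two endpoints are distinct, for otherwise $\partial\oml=\partial\omm$.

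Let $W_h^\ell$ be the space of traces of $V_h$ on $\partial\oml$. In $\prod_\ell W_h^\ell$ we consider the subspace $\tW$ of the functions $w=(w^\ell)_\ell$ that are single valued at the cross points, and the subspace $\hW$ of those that are single valued on $\Gamma$. We let $\WE$ be the space of traces on $E$ that vanish at both endpoints. Its elements are always extended by zero to $\partial\oml$ and $\partial\omm$. For $w\in W_h^\ell$ we set
\begin{align*}
|w|_\ell&=\min\{|u|_{1,\oml}:\ u\in H^1(\oml),\ u=w\text{ on }\partial\oml\},\\
s^\ell(w)&=\min\Big\{\sum_{K\subset\oml}a_h^K(v,v):\ v\in V_h|_{\oml},\ v=w\text{ on }\partial\oml\Big\}.
\end{align*}
The first minimum is attained by the harmonic extension of $w$, which is continuous up to the boundary.

To compare these quantities we need some facts on polynomials. We identify an edge $e$ affinely with $[-1,1]$, we expand a polynomial $g=\sum_jg_jT_j$ in Chebyshev polynomials, and we set $N_e(g)^2=\sum_jjg_j^2$.

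\begin{lemma}\label{lem:cheb}
Let $e$ be a side of $\tau\in\Ts$.
\begin{enumerate}[(i)]
\item If $u\in H^1(\tau)$ has the polynomial trace $g$ on $e$, then $N_e(g)\lesssim|u|_{1,\tau}$.
\item If $g\in\mathbb P_k$, then $|g(\zeta)-g(\zeta')|\le2k^2N_e(g)|\zeta-\zeta'|/|e|$ for $\zeta,\zeta'\in e$.
\item There is $b_e\in H^1(\tau)$, equal to $T_{k+1}-T_{k-1}$ on $e$ and to zero on the other sides, with $|b_e|_{1,\tau}^2\lesssim k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may work on $\hat\tau=\{(t_1,t_2):0<t_2<1-|t_1|\}$, with $e$ its base. For (i), subtract the mean from $u$ and extend the result to a compactly supported $\tilde u\in H^1(\mathbb C)$ with $|\tilde u|_{1,\mathbb C}\lesssim|u|_{1,\hat\tau}$. On the unit disk, $\tilde u((\zeta+\zeta^{-1})/2)$ has Dirichlet integral $|\tilde u|_{1,\mathbb C}^2$ and, up to a constant, boundary values $\sum_jg_j\cos jt$. Hence $|\tilde u|^2_{1,\mathbb C}\ge\pi N_e(g)^2$.

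For (ii), on $[-1,1]$ we have $|g'|\le\sum_jj^2|g_j|\le(\sum_{j\le k}j^3)^{1/2}N_e(g)\le k^2N_e(g)$.

For (iii), let $g=T_{k+1}-T_{k-1}$ and $d=1-|t_1|$. From $g(\cos t)=-2\sin t\sin kt$ we get $g(t_1)^2\le8d$ and $|g'|\le4k$. The function $b_e=g(t_1)(1-kt_2/d)_+$ has the required traces. It is supported in $\{t_2\le d/k\}$, where $|\nabla b_e|^2\lesssim k^2/d$, and the bound follows by integration.
\end{proof}

We denote by $\varphi_p$ the piecewise linear hat function of a vertex $p$ of $\Ts$. When $\ell$ is fixed, $\omega_p$ is the union of the triangles of $\oml$ containing $p$. By Assumption \ref{ass:sub} these form a single fan, so that the Poincar\'e inequality holds on $\omega_p$ with a constant depending only on $\gamma_0$.

Liftings that are stable uniformly in the degree go back to \cite{BCMP}; see \cite{LZ} for a recent construction on vertex patches. We include a proof because we need a constant independent of $\oml$.

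\begin{proposition}\label{prop:lift}
For all $w\in W_h^\ell$ we have $s^\ell(w)\simeq\rho_\ell|w|_\ell^2$.
\end{proposition}

\begin{proof}
The lower bound follows from Assumption \ref{ass:stab}. For the upper bound, let $u$ be the harmonic extension of $w$ and $\bar u_p$ its mean on $\omega_p$, and write
\[
u=u_0+\sum_pu_p,\qquad u_0=\sum_p\bar u_p\varphi_p,\qquad u_p=\varphi_p(u-\bar u_p).
\]
The Poincar\'e inequality gives $|u_p|_{1,\omega_p}\lesssim|u|_{1,\omega_p}$, and therefore $|u_0|_{1,\oml}\lesssim|w|_\ell$. For $p\notin\partial\oml$ the function $u_p$ vanishes on $\partial\oml$.

Let $p\in\partial\oml$, and let $\tau_1,\dots,\tau_n$, $n\le2\pi/\gamma_0$, be the consecutive triangles of $\omega_p$. Cut the base of $\hat\tau$ into $n$ equal parts, and map the resulting triangles, from right to left, affinely onto $\tau_1,\dots,\tau_n$, the apex going to $p$. This pulls $u_p$ back to a function $\hat u\in H^1(\hat\tau)$. It vanishes on the base, and its traces on the right and left sides are polynomials $g^+,g^-\in\mathbb P_{k+1}$. The function $\hat u(|t_1|,t_2)$ has the trace $g^+$ on both sides. Define $\tilde u_p$ as an affine copy of $\hat u(|t_1|,t_2)$ on each of $\tau_1,\dots,\tau_{n-1}$, as an affine copy of $\hat u$ on $\tau_n$, and as zero outside $\omega_p$. Here the apex always goes to $p$, and $g^-$ is placed on the last side of the fan. The traces match, so $\tilde u_p\in H^1(\oml)$. Moreover $\tilde u_p=u_p$ on $\partial\oml$ and $|\tilde u_p|_{1,\omega_p}\lesssim|u|_{1,\omega_p}$.

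Thus $\tilde v=u_0+\sum_{p\in\partial\oml}\tilde u_p$ has trace $w$, satisfies $|\tilde v|_{1,\oml}\lesssim|w|_\ell$, and has degree at most $k+1$ on every edge of $\Ts$. For an edge $e$ interior to $\oml$, let $\beta_e$ be the coefficient of $T_{k+1}$ in $\tilde v|_e$, and subtract $\beta_eb_e$ on both adjacent triangles $\tau$. By Lemma \ref{lem:cheb},
\[
|\beta_eb_e|_{1,\tau}^2\lesssim k\beta_e^2\le N_e(\tilde v)^2\lesssim|\tilde v|_{1,\tau}^2 .
\]
We obtain a function $v$ with trace $w$, of degree at most $k$ on all edges, with $|v|_{1,\oml}\lesssim|w|_\ell$. Finally, we replace $v$ in each $K$ by the harmonic function with the same boundary values. This function belongs to $V^{K,k}$ and its energy is not larger. Assumption \ref{ass:stab} concludes the proof.
\end{proof}

The quadratic form $s(w)=\sum_\ell s^\ell(w^\ell)$ is positive definite on $\tW$. Indeed, if $s(w)=0$ then each $w^\ell$ is constant, the constants of neighbors agree, and they vanish next to $\partial\Omega$. We let $\tS$ and $\hS$ be the operators associated with $s$ on $\tW$ and $\hW$.

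\subsection*{The BDDC preconditioner}
An \emph{edge scaling} consists, for each macro edge $E$, of two linear operators on $\WE$ with $D_E^\ell+D_E^m=I$. It defines a projection $\ED$ of $\tW$ onto $\hW$ by
\[
\ED w=w^\ell-D_E^m(w^\ell-w^m)=w^m+D_E^\ell(w^\ell-w^m)\quad\text{on }\overline E.
\]
BDDC preconditions $\hS$ by $\ED\tS^{-1}\ED^T$. The energy of the correction produced by a jump $\sigma\in\WE$ is
\[
J_E(\sigma)=s^\ell(D_E^m\sigma)+s^m(D_E^\ell\sigma).
\]

The \emph{$\rho$-scaling}, used in \cite{BPP}, is $D_E^\ell=\rho_\ell^\gamma/(\rho_\ell^\gamma+\rho_m^\gamma)$ with $\gamma\ge1/2$. Since $\rho_\ell(D_E^m)^2\le\min\{\rho_\ell,\rho_m\}$, Proposition \ref{prop:lift} gives
\begin{equation}\label{Jrho}
J_E(\sigma)\lesssim\min\{\rho_\ell,\rho_m\}\,(|\sigma|_\ell^2+|\sigma|_m^2).
\end{equation}

The \emph{deluxe scaling} \cite{DW} is $D_E^\ell=(S_E^\ell+S_E^m)^{-1}S_E^\ell$, where $S_E^\ell$ is the operator associated with $s^\ell$ on $\WE$. It has the well known property (see \cite{PD})
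\begin{equation}\label{Jdeluxe}
J_E(z_1-z_2)\le s^\ell(z_1)+s^m(z_2)\qquad\text{for all }z_1,z_2\in\WE.
\end{equation}
In fact, $z\mapsto s^\ell(z_1-z)+s^m(z_2-z)$ is minimal at $z=D_E^\ell z_1+D_E^mz_2$, where it equals $J_E(z_1-z_2)$, and it suffices to compare with $z=0$.

\subsection*{The FETI-DP preconditioner}
Let $\Sigma_h=\prod_E\WE$, which we suppose to be nontrivial. Let $\Bop:\tW\to\Sigma_h$ map $w$ to its jumps $w^\ell-w^m$, with a fixed sign on each macro edge. As $\Bop$ is onto and has kernel $\hW$, the identity $\Bop_D^T\Bop=I-\ED$ defines an operator $\Bop_D^T:\Sigma_h\to\tW$. FETI-DP preconditions $\Bop\tS^{-1}\Bop^T$ by $\Bop_D\tS\Bop_D^T$.

\section{Analysis of the preconditioners}\label{sec:analysis}

Let $\kB$ and $\kF$ be the condition numbers of the two preconditioned operators, and let
\[
\Lambda=\max_{0\ne w\in\tW}\frac{s(\ED w)}{s(w)}.
\]
We use the following result of the algebraic theory \cite[Section 4]{MS}, which holds for any edge scaling: the eigenvalues of both operators lie in $[1,\Lambda]$, and the eigenvalues different from $1$ are the same, with the same multiplicities.

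\begin{lemma}\label{lem:abstract}
If $\Omega$ contains a cross point, then $\kB=\Lambda$ for every edge scaling. For the $\rho$-scaling and the deluxe scaling we always have $\kB\simeq\kF\simeq\Lambda$.
\end{lemma}

\begin{proof}
The preconditioned BDDC operator is $\ED\ED^*$ on $\hW$, the adjoint being taken with respect to $s$. So $\Lambda$ is the largest eigenvalue for BDDC, and hence for FETI-DP. Since $\dim\hW-\dim\Sigma_h$ is the number of cross points in $\Omega$, the BDDC spectrum consists of the FETI-DP spectrum and that many copies of $1$. This proves the first claim.

For the second we must bound from above the smallest FETI-DP eigenvalue, which is
\[
\min_{\sigma\ne0}\frac{s(\Bop_D^T\sigma)}{\min\{s(w):\Bop w=\sigma\}}.
\]
Take $E$ with $\WE\ne\{0\}$. Let $\sigma$ be the trace of $\varphi_p$ for a vertex $p\in E$ or, if $E$ is a single edge with ends $A,B$ (so that $k\ge2$), the trace of $\varphi_A\varphi_B$. Then $|\sigma|_\ell+|\sigma|_m\lesssim1$, and by \eqref{Jrho} or \eqref{Jdeluxe} the numerator is $J_E(\sigma)\lesssim\min\{\rho_\ell,\rho_m\}$. If $\Bop w=\sigma$ and $e$ is an edge in the support of $\sigma$, Lemma \ref{lem:cheb} gives
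$1\lesssim N_e(\sigma)\le N_e(w^\ell)+N_e(w^m)\lesssim|w^\ell|_\ell+|w^m|_m$.
Hence the denominator is $\gtrsim\min\{\rho_\ell,\rho_m\}$.
\end{proof}

\subsection{Conformal coordinates}
The quasihyperbolic distance \cite{GP} in $\oml$ is
\[
q_\ell(\zeta_1,\zeta_2)=\inf\int\frac{|d\zeta|}{\dist(\zeta,\partial\oml)},
\]
where the infimum is over the rectifiable curves in $\oml$ from $\zeta_1$ to $\zeta_2$. For a cross point $A$, let $h_A$ be the smallest of the altitudes drawn from $A$ in the triangles of $\Ts$ containing $A$. All these triangles have diameter $\simeq h_A$. If $A\in\partial\oml$, let $A_\ell$ be the point at distance $h_A/100$ from $A$ on the bisector of the interior angle of $\oml$. For a macro edge $E\subset\partial\oml$ with endpoints $A$ and $B$ we define
\begin{equation}\label{defR}
R_E^\ell=1+\log k+q_\ell(A_\ell,B_\ell),\qquad R=\max_{\ell,E}R_E^\ell .
\end{equation}
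The precise position of $A_\ell$ is unimportant. Indeed, if $c_\tau$ denotes the barycenter of $\tau$,
\begin{equation}\label{bary}
q_\ell(A_\ell,c_\tau)\lesssim1\qquad\text{for all triangles }\tau\subset\omega_A .
\end{equation}
To see this, follow the circle of radius $h_A/100$ about $A$ and then the median of $\tau$. This path has length $\lesssim h_A$ and stays at distance $\gtrsim h_A$ from $\partial\oml$.

We label the endpoints $A,B$ of each macro edge once and for all, and we now fix $\ell$ and $E$. After a reflection of the plane, if needed, $\oml$ lies to the left of $E$ when going from $A$ to $B$. By the theorems of Riemann and Carath\'eodory there is a conformal map
\[
\Phi=x+iy:\ \oml\to\mathbb R\times(0,1)
\]
which extends to a homeomorphism of $\overline{\oml}\setminus\{A,B\}$ onto the closed strip, with $y=0$ on $E$, $y=1$ on $\partial\oml\setminus\overline E$, $x\to-\infty$ at $A$ and $x\to+\infty$ at $B$. We regard functions on $\oml$ as functions of $(x,y)$, which does not change their Dirichlet integrals. In particular, $x$ is an increasing coordinate along $E$. Let $e_A$ be the edge of $E$ ending at $A$, let $\tau_A$ be the triangle of $\oml$ with side $e_A$, and let $A(r)$ be the point of $e_A$ at distance $r$ from $A$. With the same notation at $B$, we set
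\[
A'=A(h_A/100),\qquad B'=B(h_B/100),\qquad L=x(B')-x(A')>0.
\]

\begin{lemma}\label{lem:conf}
We have $1+L\simeq1+q_\ell(A_\ell,B_\ell)$. Moreover
\begin{gather}
\frac{d}{dr}x(A(r))\simeq\frac1r\qquad\text{for }0<r\le h_A/100,\label{dx}\\
|x(c_\tau)-x(A')|\lesssim1\qquad\text{for all triangles }\tau\subset\omega_A,\label{xbary}
\end{gather}
and the same holds at $B$ with $-x$ in place of $x$.
\end{lemma}

\begin{proof}
Place $A$ at the origin and $e_A$ on the positive real axis, and let $\alpha\in[\gamma_0,2\pi)$ be the interior angle at $A$. The sector $\{0<|\zeta|<h_A,\ 0<\arg\zeta<\alpha\}$ lies in $\oml$. In it, $y-\alpha^{-1}\arg\zeta$ is harmonic, is bounded by $1$ in modulus, and vanishes on the two straight sides. Expanding this function in a sine series we find
\[
\Phi(\zeta)=\beta_0+\frac1\alpha\log\zeta+\sum_{n\ge1}\beta_n(\zeta/h_A)^{n\pi/\alpha},
\]
with real $\beta_n$ and $|\beta_n|\le2$ for $n\ge1$. For $|\zeta|\le h_A/100$ we have $|\zeta/h_A|^{\pi/\alpha}\le1/10$. So the series is bounded by $2/9$, and
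\[
|\alpha\zeta\Phi'(\zeta)-1|\le2\pi\sum_{n\ge1}n10^{-n}<4/5.
\]
This yields \eqref{dx}, as well as $1/4\le y(A_\ell)\le3/4$ and $|\Phi(A_\ell)-\Phi(A')|\le1$. The point $B$ is treated in the same way.

Since $0<y<1$, the gradient estimate for harmonic functions gives $|\nabla x|=|\nabla y|\le2/\dist(\cdot,\partial\oml)$. Hence $|x(\zeta_1)-x(\zeta_2)|\le2q_\ell(\zeta_1,\zeta_2)$. This implies $L\le2+2q_\ell(A_\ell,B_\ell)$ and, by \eqref{bary}, also \eqref{xbary}. Conversely, the segment from $\Phi(A_\ell)$ to $\Phi(B_\ell)$ has length at most $L+2$ and stays at distance at least $1/4$ from the boundary of the strip. On it, Koebe's one-quarter theorem gives $\dist(\Phi^{-1},\partial\oml)\ge|(\Phi^{-1})'|/16$. Therefore $q_\ell(A_\ell,B_\ell)\le16(L+2)$.
\end{proof}

\subsection{The upper bound}
For $w\in W_h^\ell$ we define on $E$ the function
\[
I_Ew=w(B)+(w(A)-w(B))\varphi_A .
\]
It depends only on the values at the two cross points, and not on $\ell$. We also set $G_E^\ell=\{y<1/2\}\cup\tau_A\cup\tau_B$. The following lemma takes the place of the usual edge lemma and of the discrete Sobolev inequality.

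\begin{lemma}\label{lem:edge}
Let $w\in W_h^\ell$, let $u$ be its harmonic extension, and let $z=(w-I_Ew)|_E\in\WE$. Then
\[
|z|_\ell\lesssim R_E^\ell\,|u|_{1,G_E^\ell}.
\]
\end{lemma}

\begin{proof}
Set $M=|u|_{1,G_E^\ell}$, $\delta=w(A)-w(B)$ and $v=u-w(B)-\delta\varphi_A$. As $v(A)=v(B)=0$, the function $(1-2y)_+v$ is continuous on $\overline{\oml}$. It equals $z$ on $E$ and zero on the rest of the boundary. For $y\le1/2$ we have $v(x,y)^2\le2v(x,0)^2+\int_0^{1/2}|\partial_yv|^2dy$. Consequently
\begin{equation}\label{cutoff}
|z|_\ell^2\lesssim\int_{\mathbb R}\int_0^{1/2}\big(|\partial_xv|^2+|\partial_yv|^2+v^2\big)\,dy\,dx\lesssim M^2+\delta^2+\int_Ez^2\,dx .
\end{equation}

We first consider the two ends of $E$. Let $r_A=h_A/(100k^2)$ and $\xi_A=x(A(r_A))$, and define $r_B$ and $\xi_B$ in the same way. By Lemma \ref{lem:conf},
\[
0<\xi_B-\xi_A\lesssim L+\log k\lesssim R_E^\ell .
\]
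Lemma \ref{lem:cheb}, applied on $\tau_A$, shows that for $r\le r_A$
\begin{equation}\label{markov}
|w(A(r))-w(A)|\lesssim M\,r/r_A,\qquad\text{and so}\qquad|z(A(r))|\lesssim(M+|\delta|)\,r/r_A .
\end{equation}
The same holds at $B$. By \eqref{dx} we obtain
\begin{equation}\label{tails}
\int_{-\infty}^{\xi_A}z^2\,dx+\int_{\xi_B}^\infty z^2\,dx\lesssim M^2+\delta^2 .
\end{equation}

For the middle part we introduce $F(x)=2\int_0^{1/2}u(x,y)\,dy$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{F}
\int_{\mathbb R}|u(x,0)-F(x)|^2dx\le M^2,\qquad\int_{\mathbb R}|F'|^2dx\le2M^2 .
\end{equation}
The first bound provides points $x_-\in[\xi_A-1,\xi_A]$ and $x_+\in[\xi_B,\xi_B+1]$ at which $|u(x,0)-F(x)|\le M$. By \eqref{markov}, $|F(x_-)-w(A)|+|F(x_+)-w(B)|\lesssim M$. By the second bound, the oscillation of $F$ on $[x_-,x_+]$ is $\lesssim(R_E^\ell)^{1/2}M$. Hence
\[
\delta^2+\max_{[\xi_A,\xi_B]}|F-w(B)|^2\lesssim R_E^\ell M^2 .
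\]
On $E$ we have $|z|\le|u(x,0)-F|+|F-w(B)|+|\delta|$, so that $\int_{\xi_A}^{\xi_B}z^2dx\lesssim(R_E^\ell)^2M^2$. We conclude by \eqref{cutoff} and \eqref{tails}.
\end{proof}

Next we show that the macro edges of a subdomain can be summed at no cost, however many they are.

\begin{lemma}\label{lem:sum}
Let $E$ range over the macro edges of $\oml$. For $u\in H^1(\oml)$ and $z_E\in\WE$,
\[
\sum_E|u|_{1,G_E^\ell}^2\le4|u|_{1,\oml}^2,\qquad\Big|\sum_Ez_E\Big|_\ell^2\le2\sum_E|z_E|_\ell^2 .
\]
\end{lemma}

\begin{proof}
The function $1-y$ attached to $E$ is the harmonic measure of $E$ in $\oml$. These functions sum to at most $1$, so the sets $\{y<1/2\}$ are disjoint. Moreover, a triangle has a side on at most three macro edges. This proves the first inequality. For the second, let $u_E^\pm$ be the positive and negative parts of the harmonic extension of $z_E$. At each boundary point at most one $z_E$ is nonzero, so $\max_Eu_E^+-\max_Eu_E^-$ extends $\sum_Ez_E$. Its Dirichlet integral is at most $2\sum_E(|u_E^+|_{1,\oml}^2+|u_E^-|_{1,\oml}^2)=2\sum_E|z_E|_\ell^2$.
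\end{proof}

Let $Q\ge1$ be the smallest constant such that $|z|_m^2\le Q|z|_\ell^2$ and $|z|_\ell^2\le Q|z|_m^2$ for all macro edges $E$ and all $z\in\WE$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:mesh}, \ref{ass:stab} and \ref{ass:sub}, and with $R$ given by \eqref{defR},
\begin{align*}
\kB,\ \kF&\lesssim R^2&&\text{for the deluxe scaling,}\\
\kB,\ \kF&\lesssim QR^2&&\text{for the $\rho$-scaling.}
\end{align*}
\end{theorem}

\begin{proof}
Let $w\in\tW$. The component of $w-\ED w$ on $\partial\oml$ is $\sum_{E\subset\partial\oml}D_E^m(w^\ell-w^m)$. Proposition \ref{prop:lift} and Lemma \ref{lem:sum} give
\[
s(w-\ED w)\lesssim\sum_EJ_E(w^\ell-w^m).
\]
Set $z_E^\ell=(w^\ell-I_Ew^\ell)|_E$. Since $w$ is single valued at the cross points, $I_Ew^\ell=I_Ew^m$, and thus $w^\ell-w^m=z_E^\ell-z_E^m$ on $E$. For the deluxe scaling, \eqref{Jdeluxe} and Proposition \ref{prop:lift} yield
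\[
J_E(w^\ell-w^m)\lesssim\rho_\ell|z_E^\ell|_\ell^2+\rho_m|z_E^m|_m^2 .
\]
For the $\rho$-scaling, \eqref{Jrho} yields the same bound multiplied by $Q$. By Lemmas \ref{lem:edge} and \ref{lem:sum},
\[
\sum_\ell\rho_\ell\sum_{E\subset\partial\oml}|z_E^\ell|_\ell^2\lesssim R^2\sum_\ell\rho_\ell|w^\ell|_\ell^2\lesssim R^2s(w).
\]
The triangle inequality now bounds $\Lambda$, and with it both condition numbers.
\end{proof}

To recover logarithmic bounds we set $H/h=\max\diam(\oml)/h_A$, the maximum being over all $\ell$ and all cross points $A\in\partial\oml$. Only the mesh size at the cross points enters this ratio. Given a center $\zeta_\ell\in\oml$ and $0<\theta\le1$, we call a point of $\oml$ \emph{$\theta$-accessible} if it is joined to $\zeta_\ell$ by a curve which, after any length $t$, is at distance at least $\theta t$ from $\partial\oml$. In a John domain all points have this property.

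A $\mu$-quasidisk is the image of a disk under a $\mu$-quasiconformal homeomorphism of the Riemann sphere. We recall from \cite{GH} that the quasidisks are the simply connected Jones domains, that a bounded $\mu$-quasidisk is a John domain with $\theta$ depending only on $\mu$, and that there is a $\mu^2$-quasiconformal reflection in its boundary. Shape regular polygons are quasidisks with a uniform $\mu$.

\begin{corollary}\label{cor:log}
\begin{enumerate}[(i)]
\item Suppose that each $\oml$ has a center for which the points $A_\ell$ are $\theta$-accessible. Then, for the deluxe scaling,
\[
\kB,\ \kF\lesssim\theta^{-2}\Big(1+\log\frac{Hk^2}{\theta h}\Big)^2 .
\]
\item Suppose that all subdomains are $\mu$-quasidisks. Then, for the $\rho$-scaling,
\[
\kB,\ \kF\lesssim C(\mu)\,(1+\log(Hk^2/h))^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $d=\dist(A_\ell,\partial\oml)\simeq h_A$. The curve from $A_\ell$ to $\zeta_\ell$ has length at most $\diam(\oml)/\theta$, and its distance from the boundary is at least $\max\{d-t,\theta t\}$. Hence $q_\ell(A_\ell,\zeta_\ell)\le1+\theta^{-1}\log(2\diam(\oml)/(\theta d))$, and (i) follows.

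For (ii) it remains to bound $Q$, and we adapt the extension argument of \cite{KRW}. Extend $z\in\WE$ harmonically to $\oml$, and then by zero to the whole exterior of $\omm$. Composition with the reflection in $\partial\omm$ gives a function on $\omm$ with boundary values $z$, and it multiplies the Dirichlet integral by at most $\mu^2$. So $Q\le\mu^2$.
\end{proof}

\subsection{The lower bound}
We now show that the factor $R_E^\ell$ is attained on each interior subdomain. For $\eta\in W_h^\ell$ vanishing at $A$ and $B$ we write $\eta_E=\eta|_E\in\WE$.

\begin{lemma}\label{lem:test}
There is $C_0$, depending only on $\gamma_0$, with the following property. If $\overline{\oml}\subset\Omega$ and $R_E^\ell\ge C_0$, there exists $\eta\in W_h^\ell$ with $\eta(A)=\eta(B)=0$ and
\[
|\eta-\eta_E|_\ell\gtrsim R_E^\ell\,|\eta|_\ell>0 .
\]
\end{lemma}

\begin{proof}
On each vertical segment of the strip, the harmonic extension of $\eta_E$ goes from $\eta(x,0)$ to $0$. Thus $|\eta_E|_\ell^2\ge\int_E\eta^2dx$. By the triangle inequality, for large $C_0$ it suffices to find a continuous function $v$, piecewise of degree at most $k$ on $\Ts$, such that
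\begin{equation}\label{goal}
v(A)=v(B)=0,\qquad|v|_{1,\oml}^2\lesssim R_E^\ell,\qquad\int_Ev^2dx\gtrsim(R_E^\ell)^3,
\end{equation}
and to let $\eta$ be its trace. At least one of $\log k$ and $q_\ell(A_\ell,B_\ell)$ is $\ge R_E^\ell/3$.

Suppose first that $\log k\ge R_E^\ell/3$. We take
\[
v=\sum_{j=1}^k\frac{1-\varphi_A^j-\varphi_B^j}{j},
\]
which vanishes at $A$ and $B$. Since $\sum_{j=1}^k\varphi_A^{j-1}\le\min\{k,(1-\varphi_A)^{-1}\}$, and likewise for $B$,
\[
|v|_{1,\oml}^2\lesssim\int_0^1\min\{k,t^{-1}\}^2\,t\,dt\le1+\log k .
\]
At the point $A(r)$, with $t=r/|e_A|$, we have $\varphi_A=1-t$ and $\varphi_B\le t$, whence $v\ge\log k+\log t+\log(1-t)$. So $v\ge\frac12\log k-1$ for $k^{-1/2}|e_A|\le r\le h_A/100$. By \eqref{dx}, for large $C_0$ this part of $E$ has length $\gtrsim\log k$ in the variable $x$. This proves \eqref{goal}.

Suppose now that $q_\ell(A_\ell,B_\ell)\ge R_E^\ell/3$. For large $C_0$ we then have $L\simeq R_E^\ell$ and, by \eqref{bary}, no triangle of $\oml$ contains both $A$ and $B$. We shall interpolate a function of $x$. For a vertex $p\ne A,B$ of $\Ts$ in $\overline{\oml}$, let $P_p=\{\zeta\in\overline{\oml}:\varphi_p(\zeta)\ge1/3\}$. This set is connected, and it contains $p$ and the barycenters of the triangles of $\omega_p$. The function $\varphi_p$ vanishes on at least one of the two sides of the strip. Hence it varies by at least $1/3$ on each vertical segment over the interval $x(P_p)$, and the length of this interval satisfies
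\begin{equation}\label{width}
|x(P_p)|\le9|\varphi_p|_{1,\oml}^2\lesssim1 .
\end{equation}
By \eqref{width} and \eqref{xbary} there is $C_1\lesssim1$ such that $|x(p)-x(p')|\le C_1$ whenever $p,p'\ne A,B$ are vertices of one triangle of $\oml$, while $x(p)\le x(A')+C_1$ for the vertices $p\ne A$ of $\omega_A$, and $x(p)\ge x(B')-C_1$ for the vertices $p\ne B$ of $\omega_B$. We set
\[
I=[x(A')+C_1,\ x(B')-C_1],\qquad g(\xi)=\dist(\xi,\mathbb R\setminus I),\qquad v=\sum_{p\ne A,B}g(x(p))\,\varphi_p .
\]
Then $v=0$ on $\omega_A\cup\omega_B$. As $x$ is monotone along $E$, we have $v\ge g(x)-C_1$ on $E$. Therefore $\int_Ev^2dx\gtrsim L^3$ for large $C_0$.

It remains to bound the energy. Let $\mu_p=|x(P_p)\cap I|$. On a triangle $\tau$ containing neither $A$ nor $B$,
\[
|v|_{1,\tau}^2\lesssim\sum_{p\in\tau}|g(x(p))-g(x(c_\tau))|^2\le\sum_{p\in\tau}\mu_p^2 .
\]
Since $\Phi$ is a homeomorphism onto the closed strip, $x$ has no local extremum in $\overline{\oml}\setminus\{A,B\}$. So, for $0<t<1/3$, its extrema on the compact set $\{\varphi_p\ge t\}\supset P_p$ are attained on the connected curve $\{\varphi_p=t\}$. The image of this curve under $x$ therefore contains $x(P_p)$. With $\chi_I$ the indicator function of $I$, this gives $\mu_p\le\int_{\{\varphi_p=t\}}\chi_I(x)|\nabla x|\,|d\zeta|$. Integrating in $t$ and using the coarea formula, we get
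\[
\mu_p^2\le9\Big(\int_{\omega_p}\chi_I(x)|\nabla x|\,|\nabla\varphi_p|\Big)^2\lesssim\int_{\omega_p}\chi_I(x)|\nabla x|^2 .
\]
Now $|\nabla x|^2$ is the Jacobian of $\Phi$, so that $\int_{\oml}\chi_I(x)|\nabla x|^2=|I|\le L$. Summing over $p$ we obtain $|v|_{1,\oml}^2\lesssim L$, which completes the proof of \eqref{goal}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:mesh}, \ref{ass:stab} and \ref{ass:sub} hold. Suppose that $\overline{\oml}\subset\Omega$ and that $E$ is a macro edge with $\overline E=\partial\oml\cap\partial\omm$. Let $\rho_\ell=1$, $\rho_m=1/\varepsilon$, and $\rho_j=\varepsilon$ for all other $j$. There is $\varepsilon_0>0$, depending on the mesh, the decomposition and $k$, such that for $\varepsilon\le\varepsilon_0$ and for every edge scaling
\[
\kB\gtrsim(R_E^\ell)^2 .
\]
For the $\rho$-scaling and the deluxe scaling the same bound holds for $\kF$.
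\end{theorem}

\begin{proof}
By Lemma \ref{lem:abstract} it suffices to bound $\Lambda$. As $\Lambda\ge1$, we may assume $R_E^\ell\ge C_0$. Let $\eta$ be given by Lemma \ref{lem:test}. Let $\hat\eta\in\hW$ be equal to $\eta-\eta_E$ on $\partial\oml$ and to zero at all other nodes of the interface (we use $k+1$ nodes on each edge, including its ends). By the hypothesis on $E$, $\hat\eta$ vanishes on $\partial\omm$.

Define $w\in\tW$ by $w^\ell=\eta$ and $w^j=\hat\eta^j$ for $j\ne\ell$. If $\varepsilon$ is small enough,
\[
s(w)\lesssim|\eta|_\ell^2+\varepsilon\sum_{j\ne\ell,m}|\hat\eta^j|_j^2\le2|\eta|_\ell^2 .
\]
The function $w$ jumps only across $E$. With $z=D_E^\ell\eta_E$ we therefore have $(\ED w)^\ell=\eta-\eta_E+z$ and $(\ED w)^m=z$. If also $\varepsilon\le1/Q$, then, whatever $z\in\WE$ is,
\[
s(\ED w)\gtrsim|\eta-\eta_E+z|_\ell^2+\varepsilon^{-1}|z|_m^2\ge|\eta-\eta_E+z|_\ell^2+|z|_\ell^2\ge\tfrac12|\eta-\eta_E|_\ell^2 .
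\]
Lemma \ref{lem:test} gives $s(\ED w)\gtrsim(R_E^\ell)^2s(w)$.
\end{proof}

\begin{corollary}\label{cor:exact}
If some pair $(\ell,E)$ as in Theorem \ref{thm:lower} satisfies $R_E^\ell\simeq R$, then for the deluxe scaling
\[
\sup_\rho\kB\simeq\sup_\rho\kF\simeq R^2,
\]
the supremum being over all positive values of the coefficients $\rho_j$.
\end{corollary}

\subsection{Extension to finite elements}
The definition of the space inside the elements was used only in the last step of Proposition \ref{prop:lift}. On a triangle, continuous boundary data of degree at most $k$ on each side have an extension in $\mathbb P_k$ which is bounded from $H^{1/2}$ to $H^1$ uniformly in $k$ \cite[Theorem 7.4]{BCMP}. After subtracting the mean, this extension can replace the harmonic one in that step. All the results above therefore hold also for Lagrange elements of degree $k$ on shape regular triangulations, with hidden constants depending on $\gamma_0$ alone.

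\section{Realizing the preconditioners}\label{sec:real}

The triangulation $\Ts$ and the conformal maps serve only for the analysis. The coarse problem has one unknown for each interior cross point, and the algebraic formulation of \cite[Section 5]{BPP} applies. For the deluxe scaling, the diagonal weights on the interior nodes of $E$ are replaced by the block $(S_E^\ell+S_E^m)^{-1}S_E^\ell$, where $S_E^\ell$ is the principal submatrix of the local Schur complement for those nodes. This requires forming these submatrices and factorizing one matrix per macro edge. No eigenvalue problem has to be solved.

\section{Examples}\label{sec:ex}

We illustrate the theorems on a uniform mesh of squares of side $h$, for which $h_A\simeq h$. In this section $H$ is a multiple of $8h$, and the decompositions have at least one interior subdomain.

\subsection{Square subdomains}
Let the subdomains be squares of side $H$. After a length $t$, a curve issuing from $A_\ell$ is at distance at most $h+t$ from the boundary, so $1+q_\ell(A_\ell,B_\ell)\gtrsim\log(H/h)$. The diagonals give the converse bound. By Corollary \ref{cor:log} and Theorem \ref{thm:lower}, the worst case over the coefficients is of exact order $(1+\log(Hk^2/h))^2$ for both scalings, in $k$ as well as in $H/h$.

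\subsection{A thin protrusion}
In the same decomposition take the squares $\omm=(-H,0)\times(0,H)$ and $\oml=(0,H)^2$, and transfer the row of elements $[0,H/4]\times[H/2-h,H/2]$ from $\oml$ to $\omm$. As $h/H\to0$, the new $\omm$ is not uniformly a John domain. Nevertheless, the diagonals show that the hypothesis of Corollary \ref{cor:log}(i) holds with $\theta=1/8$. With the deluxe scaling both condition numbers are thus $\lesssim(1+\log(Hk^2/h))^2$ for all coefficients.

For the $\rho$-scaling this fails even when $\rho\equiv1$. In Cartesian coordinates $(t_1,t_2)$, let $z=1-|8t_1/H-1|$ on the upper side of the protrusion, and $z=0$ elsewhere. The extension $z(t_1)(5-8t_2/H)$ to $[0,H/4]\times[H/2,5H/8]$ shows that $|z|_\ell\lesssim1$. Integrating across the protrusion gives $|z|_m^2\ge H/(12h)$. If $w^\ell=z$ and all other components of $w$ vanish, then $(\ED w)^m=z/2$. By Lemma \ref{lem:abstract}, both condition numbers are $\gtrsim H/h$. The factor $Q$ in Theorem \ref{thm:upper} therefore cannot be omitted.

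\subsection{Thin subdomains}
On any mesh satisfying our assumptions, if $E$ consists of $n_E$ edges, then $\tau_A$ and $\tau_B$ are linked in $\oml$ by a chain of $\lesssim n_E$ triangles, consecutive ones sharing a side. The barycenters of two such triangles are at quasihyperbolic distance $\lesssim1$. Hence, for every decomposition into simple polygons, the deluxe scaling gives
\[
\kB,\ \kF\lesssim\big(\max_En_E+\log k\big)^2 .
\]
For a Cartesian decomposition into rectangles of size $H\times h$, all points are within $h/2$ of the boundary of their subdomain. So $R_E^\ell\simeq H/h+\log k$ on the long sides, and by Corollary \ref{cor:exact} this bound is attained for suitable coefficients.

\end{document}
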